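\documentclass{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\def\X{\mathbf{X}}\def\W{\mathbf{W}}\def\bH{\mathbf{H}}\def\h{\mathbf{h}}
\def\R{\mathbb{R}}\def\HS{\mathbb{H}_{\mathcal S}}
\def\Ball{\mathbb{B}}\def\Sph{\mathbb{S}}
\def\real{\mathrm{Re}\,}\def\imag{\mathrm{Im}\,}
\def\eps{\varepsilon}
\renewcommand{\tilde}{\widetilde}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\cone}{cone}
\DeclareMathOperator{\rank}{rank}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\begin{document}

\title{Any Number of Polarized Sources from One Wavelength: rank, uniqueness and algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Non-negativity alone cannot separate more sources than there are wavelengths. This article shows that quaternion non-negative matrix factorization (QNMF), which acts on Stokes parameters, has no such limit, even without pure pixels. Suppose that at one wavelength the $P$ sources are fully polarized, with distinct and non-coplanar axes. These axes span a polytope inscribed in the Poincar\'e sphere. If each pair of sources joined by an edge is observed in two different proportions, then the data determine $P$ and all the sources. The proportions are arbitrary, at most $6P-12$ pixels are involved, and $P$ may exceed the rank of the data by any amount. No sparsity, separability or volume requirement is placed on competing factorizations. The condition is sharp: without pure pixels, a pattern of co-occurring sources guarantees identifiability if and only if it contains every pair. For generic axes, recovery is Lipschitz stable. On exact data it takes polynomially many arithmetic operations. The proofs connect QNMF with Steinitz's obstruction to inscribing a polytope in a sphere.
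\end{abstract}

\section{Introduction}

\IEEEPARstart{S}{pectro-polarimetric} imagers record four Stokes parameters at each of $M$ wavelengths and $N$ pixels. To unmix such data, Flamant, Miron and Brie \cite{flamant} introduced quaternion non-negative matrix factorization (QNMF). It writes the data as $\X=\W\bH$, where the $P$ columns of $\W$ are physically admissible Stokes spectra and $\bH$ is non-negative. For $P=2$ and with pure pixels, they proved that polarization can make the factorization unique even if the sources never vanish. They left two questions open. Is there a sufficient uniqueness condition for an arbitrary number of non-vanishing sources? And what becomes of the non-negative rank \cite{cohen}? Both ask how many sources polarization can tell apart.

For ordinary non-negative matrix factorization (NMF) the answer is at most $M$, since the identity matrix is always an admissible source factor. The standard guarantees \cite{donoho,huang,fu,ge} accordingly concern linearly independent sources. For QNMF, linear independence would limit $P$ to $4M$. The closest results that go beyond the rank of the data restrict the competing factorizations. Pan and Ng \cite{pan} prove uniqueness within \emph{separable} quaternion factorizations, in which every source is a pixel. Abdolali and Gillis \cite{abdolali} identify a polytope with arbitrarily many vertices among those whose facets all carry enough data points. To our knowledge, no earlier result identifies more than $4M$ sources from mixed pixels using only the constraints of QNMF.

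This paper shows that a single wavelength can identify any number of them. The reason is that fully polarized states lie on a sphere, and polytopes inscribed in a sphere obey a counting law. Steinitz \cite{steinitz} found that an independent set in the graph of such a polytope contains at most half of the vertices. Hodgson, Rivin and Smith \cite{hrs,rivin} explained such obstructions through hyperbolic dihedral angles. The planar counterparts are the toughness of Delaunay triangulations \cite{dillencourt} and the fact that $n$ points are needed to block a Delaunay triangulation on $n$ vertices \cite{aichholzer,biniaz}. Our lower bound on the number of sources is a weighted form of this classical argument. The new steps are its link with factorization and the exact and first-order rigidity statements, which turn a count of the sources into their identification.

We make four contributions. First, we bound the quaternion non-negative rank from below by a sum of dihedral angles. Second, we prove a uniqueness theorem for every $P\geq4$ and $M\geq1$ that needs no zero in $\W$, no pure pixel and no rank assumption. Third, we show that its hypotheses are sharp and that its conclusion is stable. Fourth, we give an exact algorithm which also finds $P$.

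Section \ref{sec:prelim} sets up the geometry. Section \ref{sec:rank} treats the rank and Section \ref{sec:unique} treats uniqueness. Section \ref{sec:algo} describes the algorithm, Section \ref{sec:example} works out an example and Section \ref{sec:conclusion} concludes. The longer proofs are in the appendices.

\section{Preliminaries}
\label{sec:prelim}
Section \ref{sub:ball} recalls QNMF and reads it in the Poincar\'e ball. Section \ref{sub:weights} introduces the edge weights of an inscribed polytope.

\subsection{QNMF and the Poincar\'e ball}
\label{sub:ball}
We identify pure quaternions with vectors of $\R^3$. Admissible Stokes parameters form the cone
\[
\HS=\{q\in\mathbb H:\ |\imag q|\leq \real q\},
\]
where $\real q$ is the intensity. A QNMF of $\X\in\HS^{M\times N}$ with $P$ sources is a factorization $\X=\W\bH$ with $\W\in\HS^{M\times P}$ and $\bH\in\R_+^{P\times N}$. The column $\h_n$ of $\bH$ holds the activations at pixel $n$. The pixel is \emph{pure} if $\h_n$ has exactly one nonzero entry.

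\begin{definition}
The source matrix $\W$ is \emph{identifiable} from $\X=\W\bH$ if every QNMF $\X=\tilde\W\tilde\bH$ with at most $P$ sources has exactly $P$ sources, and $\tilde\W=\W$ after these are reordered and positively rescaled. The QNMF is \emph{essentially unique} if, in addition, $\tilde\bH=\bH$ then holds.
\end{definition}

A nonzero $q\in\HS$ has the \emph{polarization state} $\rho(q)=\imag q/\real q$, a point of the closed unit ball $\Ball\subset\R^3$. Its degree of polarization is $|\rho(q)|$. It is \emph{fully polarized} when $\rho(q)$ lies on the Poincar\'e sphere $\Sph=\partial\Ball$, and $\rho(q)$ is then its \emph{axis}.

If $x_{mn}=\sum_p w_{mp}h_{pn}$ is nonzero, then $\rho(x_{mn})$ is the convex combination of the $\rho(w_{mp})$ with weights proportional to $h_{pn}\real w_{mp}$. Define the \emph{data polytope}
\[
D_m=\conv\{\rho(x_{mn}):x_{mn}\neq0\}.
\]
Every QNMF $\X=\tilde\W\tilde\bH$ then satisfies
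\begin{equation}\label{eq:nested}
D_m\subset\conv U,\quad U=\{\rho(\tilde w_{mp}):\tilde w_{mp}\neq0\}\subset\Ball .
\end{equation}

\subsection{Inscribed polytopes and edge weights}
\label{sub:weights}
We use the following standard facts \cite{ziegler}. The graph of a polytope is connected. A three-dimensional polytope with $P$ vertices has at most $3P-6$ edges, and one of its facets has at most five edges. If $F$ is a face of a polytope containing a finite set $U$, then
\begin{equation}\label{eq:face}
F\cap\conv U=\conv(F\cap U),
\end{equation}
and this set is a face of $\conv U$.

Let $V\subset\Sph$ be finite, with $|V|\geq2$. All its points are vertices of $\conv V$, and no three are collinear. For distinct $v,w\in V$, let $E_{vw}$ be the two-dimensional space of affine functions $f:\R^3\to\R$ with $f(v)=f(w)=0$. The quadratic form $|\nabla f|^2-f(0)^2$ is positive definite on $E_{vw}$, see Appendix \ref{app:weights}. Let $\nu_{vw}$ be the corresponding standard Gaussian measure, and set
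\[
C_{vw}=\{f\in E_{vw}: f\leq0\text{ on }V\},\quad \theta_V(v,w)=\nu_{vw}(C_{vw}).
\]
By definition, $\theta_V(v,w)$ is symmetric in $v$ and $w$, and it cannot increase when points are added to $V$. We put $\theta_V(v,v)=0$.

\begin{lemma}\label{lem:weights}
One has $\theta_V(v,w)>0$ if and only if $[v,w]$ is an edge of $\conv V$. Moreover, $\sum_{w\in V}\theta_V(v,w)=1$ for every $v\in V$.
\end{lemma}
\begin{proof}
See Appendix \ref{app:weights}.
\end{proof}

This lemma is classical: $2\pi\theta_V$ is the exterior dihedral angle of $\conv V$, viewed as an ideal hyperbolic polyhedron \cite{hrs,rivin}. We include a proof because its parametrization is needed for stability.

\section{Quaternion non-negative rank}
\label{sec:rank}

\subsection{Definition and relation with NMF}
\begin{definition}
The \emph{quaternion non-negative rank} $\rank_{\mathcal S}\X$ is the least number of sources in a QNMF of $\X$.
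\end{definition}

Write $\rank_\R\X\leq4M$ for the dimension of the real span of the columns, and $\rank_+$ for the non-negative rank. The real part of a QNMF is an NMF, and $\X=\X\mathbf I$ is a QNMF. Hence
\[
\max\{\rank_\R\X,\ \rank_+\real\X\}\leq\rank_{\mathcal S}\X\leq N,
\]
and $\rank_{\mathcal S}\X=\rank_+\X$ when $\X$ is real. Neither lower bound can exceed $4M$.

\subsection{A lower bound from one wavelength}
The next lemma is the geometric core of the paper. We say that a set \emph{touches} an edge if it meets the relative interior of that edge.

\begin{lemma}\label{lem:core}
Let $Z\subset\Sph$ and $U\subset\Ball$ be finite sets, each with at least two points.
\begin{itemize}
\item[(i)] One has $|U|\geq 2\sum\theta_Z(z,z')$, where the sum is over the edges $[z,z']$ of $\conv Z$ touched by $\conv U$.
\item[(ii)] Suppose that $\conv Z$ is three-dimensional and that $\conv U$ contains two distinct points of each of its edges. If $|U|\leq|Z|$, then $U=Z$.
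\end{itemize}
\end{lemma}
\begin{proof}
See Appendix \ref{app:core}.
\end{proof}

\begin{proposition}[Lower bound on the rank]\label{prop:rank}
Suppose that $D_m$ contains at least two points. For every finite $Z\subset\Sph$ with $|Z|\geq2$,
\[
\rank_{\mathcal S}\X\ \geq\ 2\sum\theta_Z(z,z'),
\]
where the sum is over the edges of $\conv Z$ touched by $D_m$. If all edges are touched, then $\rank_{\mathcal S}\X\geq|Z|$.
\end{proposition}
\begin{proof}
Apply Lemma \ref{lem:core}(i) to the set $U$ in \eqref{eq:nested}. By Lemma \ref{lem:weights}, the weights of all edges add up to $|Z|/2$.
\end{proof}

Proposition \ref{prop:rank} assumes no model for $\X$, and $Z$ is a certificate that may be chosen freely. When $Z$ consists of the distinct axes of $P$ fully polarized sources and each edge carries a mixed pixel, the bound is attained.

\section{Uniqueness conditions for any number of sources}
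\label{sec:unique}
Section \ref{sub:sufficient} gives the main theorem. Section \ref{sub:necessary} shows that its hypotheses are sharp, and Section \ref{sub:noise} deals with noise and partial polarization.

\subsection{Sufficient uniqueness condition}
\label{sub:sufficient}
Consider the following conditions on the two factors.
\begin{itemize}
\item[(C1)] At some wavelength $m_0$, all sources are nonzero and fully polarized. Their axes $z_p=\rho(w_{m_0p})$ are distinct and do not all lie in one affine plane.
\item[(C2)] For each edge $[z_p,z_q]$ of $Q=\conv\{z_1,\dots,z_P\}$, the matrix $\bH$ has two linearly independent columns that vanish outside $\{p,q\}$.
\end{itemize}
Condition (C1) implies $P\geq4$. Nothing is assumed about the other wavelengths or the other pixels. We fix two columns per edge as in (C2) and call them the \emph{edge columns}. They span $\R^P$.

\begin{theorem}\label{thm:main}
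If $\X=\W\bH$ satisfies (C1) and (C2), then $\rank_{\mathcal S}\X=P$ and $\W$ is identifiable.

The QNMF is essentially unique if, in addition, $\rank_\R\W=P$, or if each column of $\bH$ is supported on the vertices of an edge or of a triangular facet of $Q$.
\end{theorem}
\begin{proof}
Let $\X=\tilde\W\tilde\bH$ have at most $P$ sources, and let $U$ be given by \eqref{eq:nested} at $m_0$. By (C2), $D_{m_0}$ contains two distinct points of each edge of $Q$. Lemma \ref{lem:core}(ii) gives $U=\{z_1,\dots,z_P\}$. There are thus exactly $P$ sources, and after reordering and rescaling, $\tilde w_{m_0p}=w_{m_0p}$ for all $p$.

Suppose that $\h_n$ is supported on the vertices of an edge or triangular facet $F$. If $\h_n=0$, then $\tilde\h_n=0$ because the intensities at $m_0$ are positive. Otherwise $\rho(x_{m_0n})\in F$, so $\tilde\h_n$ is also supported on the vertices of the face $F$. The quaternions $w_{m_0p}$ with $z_p\in F$ are linearly independent over $\R$, hence $\tilde\h_n=\h_n$.

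In particular, $(\tilde\W-\W)\h_n=0$ for every edge column. These columns span $\R^P$, so $\tilde\W=\W$. Either additional hypothesis now gives $\tilde\bH=\bH$.
\end{proof}

Theorem \ref{thm:main} provides a sufficient condition of the kind conjectured in \cite{flamant}, and it does so with no relation between $P$ and $M$. It allows $M=1$, and it allows all sources to have the same positive intensity spectrum. It uses at most $6P-12$ pixels, while identifiability always requires $N\geq P$. Some extra hypothesis is unavoidable for $\bH$: when $\rank_\R\W<P$, a strictly positive column can be moved along the kernel of $\W$.

Condition (C2) holds if every source has a pure pixel, but it is much weaker. Mixtures in proportions $51{:}49$ and $49{:}51$ suffice. So do $90{:}10$ and $91{:}9$, and a source need not dominate any pixel. Call $\bH$ \emph{$\gamma$-pure} if the cone of its columns contains every $\h\geq0$ with $\max_ph_p\leq\gamma\sum_ph_p$. Then (C2) holds whenever $\gamma>1/2$, whatever the number and position of the axes.

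\subsection{Necessity of two-source pixels}
\label{sub:necessary}
\begin{proposition}[Sharpness]\label{prop:sharp}
Let $P\geq4$ and $M\geq1$.
\begin{itemize}
\item[(a)] Some $\W$ satisfying (C1) is not identifiable when the columns of $\bH$ are all the sums $\mathbf e_p+\mathbf e_q$, $p\neq q$, of canonical basis vectors.
\item[(b)] Some $\W$ satisfying (C1) has the following property. For each $S\subset\{1,\dots,P\}$ with $|S|\geq2$ and $S\neq\{1,2\}$, there is a nonempty relatively open set $O_S$ of non-negative vectors with support $S$, such that $\W$ is not identifiable when all columns of $\bH$ lie in $\bigcup_SO_S$.
\item[(c)] If the axes in (C1) are allowed to be coplanar, then (C2) does not imply identifiability.
\end{itemize}
\end{proposition}
\begin{proof}
See Appendix \ref{app:sharp}.
\end{proof}

By (a), one proportion per edge fixes the rank but not always the sources. The matrix $\bH$ in (a) is $1/2$-pure, so $1/2$ is the exact purity threshold under (C1), for every $P\geq4$.

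Part (b) turns Theorem \ref{thm:main} into a characterization. Let $\mathcal F$ be a family of sets of sources, none of them a singleton. Say that $\bH$ \emph{realizes} $\mathcal F$ if, for each $S\in\mathcal F$, it has $|S|$ linearly independent columns with support $S$. Then \emph{identifiability holds for all $\W$ satisfying (C1) and all $\bH$ realizing $\mathcal F$ if and only if $\mathcal F$ contains every pair.} Mixtures of three or more sources cannot replace even one missing pair.

Part (c) applies to linearly polarized sources, whose axes lie on a great circle. The theorem therefore relies on all four Stokes parameters.

\subsection{Noise and partial polarization}
\label{sub:noise}
\begin{proposition}[Stability]\label{prop:stable}
Assume (C1) and (C2). Assume also that all facets of $Q$ are triangles, as is the case when no four axes are coplanar. There exist $K,\eps_0>0$, depending on $(\W,\bH)$, with the following property. If $\tilde\W\in\HS^{M\times P}$ and $\tilde\bH\in\R_+^{P\times N}$ satisfy $\eps:=\|\tilde\W\tilde\bH-\X\|_F\leq\eps_0$, then
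\[
\|\tilde\W-\W\|_F\leq K\eps
\]
after the columns of $\tilde\W$ are reordered and positively rescaled.
\end{proposition}
\begin{proof}
See Appendix \ref{app:stable}.
\end{proof}

Suppose that $\X+\mathbf E$ is observed, with $\mathbf E$ small. Any factorization that fits the observation as well as $(\W,\bH)$ does then recovers the sources within $2K\|\mathbf E\|_F$. This covers global minimizers of the Euclidean cost used in \cite{flamant}. The term $\mathbf E$ may include noise, slight depolarization of the sources, and traces of other sources in the edge pixels.

There is also an exact statement for partial polarization. Suppose that the states $z_p$ in (C1) have a common, unknown degree of polarization $\Phi\in(0,1]$ instead of $1$, and that (C2) holds. Divide the imaginary parts in row $m_0$ by $\Phi$. Theorem \ref{thm:main} then excludes every competitor whose degrees of polarization at $m_0$ are at most $\Phi$. Among exact factorizations with $P$ sources, $\W$ is therefore the only source matrix, up to order and scale, that minimizes the largest degree of polarization at $m_0$.

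\section{An algorithm for exact recovery}
\label{sec:algo}
Write $D=D_{m_0}$. This polytope lies in $Q$ and touches all of its edges, so
\begin{equation}\label{eq:cones}
\cone(D-z_p)=\cone(Q-z_p)\quad\text{for all }p.
\end{equation}
Seen from one source, the corners of the outline of the data thus point to the neighboring sources. In quaternion form, the line through $y\in\Sph$ with direction $d$ meets $\Sph$ again at $-dyd^{-1}$. This suggests a three-dimensional version of the tangent walk used for nested polygons \cite{aggarwal}. Its input is $\X$ and $m_0$.

\begin{enumerate}
\item Compute $D$. Extend each of its edges to a line, and call the intersections of these lines with $\Sph$ \emph{seeds}.
\item For each seed, start a set $Y$ containing only that seed. For each $y\in Y$ not yet processed, add $-dyd^{-1}$ to $Y$ for every extreme ray $d$ of $\cone(D-y)$. Abandon the seed if $|Y|>N$.
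\item Keep a smallest set $Y$ among the runs that finish. Take the quaternions $1+y$, $y\in Y$, as row $m_0$ of $\W$.
\item On each edge of $\conv Y$, choose two pixels with distinct states. Read their activations from row $m_0$, and invert this $2\times2$ matrix to get the two sources at all wavelengths.
\end{enumerate}

\begin{proposition}
Under (C1) and (C2), this procedure returns $P$ and $\W$, up to order and scale. It uses $O(N^3\log N+MP)$ arithmetic operations, comparisons and square roots.
\end{proposition}
\begin{proof}
Each edge of $Q$ meets $D$ in a segment, which is an edge of $D$ by \eqref{eq:face}. Every $z_p$ is therefore a seed. By \eqref{eq:cones} and the connectedness of the graph of $Q$, the run from $z_p$ produces $Z=\{z_1,\dots,z_P\}$. It is not abandoned, since $P\leq N$.

If any run finishes, then $D-y\subset\cone(Y-y)$ for all $y\in Y$. Given a linear form, choose $y$ where it is largest on $Y$. The form is then no larger on $D$, so $D\subset\conv Y$. By Lemma \ref{lem:core}(ii), either $Y=Z$ or $|Y|>P$. Step 3 thus selects $Z$, and step 4 is justified by the proof of Theorem \ref{thm:main}.

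There are $O(N)$ seeds, and each run processes at most $N$ points. Every $\xi\in D\setminus\{y\}$ satisfies $(\xi-y)\cdot y<0$, so the extreme rays at $y$ come from one planar convex hull, at cost $O(N\log N)$. Step 4 costs $O(NP+MP)$.
\end{proof}

\section{A worked example}
\label{sec:example}
Take $M=1$ and the six sources $1\pm\boldsymbol i$, $1\pm\boldsymbol j$, $1\pm\boldsymbol k$. Their axes span an octahedron, whose twelve edges each have weight $1/4$. Consider the $24$ pixels
\[
x=1+0.51\,a+0.49\,b,
\]
where $(a,b)$ ranges over the ordered pairs of orthogonal axes. The intensity image is constant. Every pixel has the same degree of polarization, about $0.707$, and $\rank_\R\X=4$.

Proposition \ref{prop:rank} gives $\rank_{\mathcal S}\X\geq2\cdot12/4=6$. By Theorem \ref{thm:main}, the factorization with six sources is essentially unique. From the seed $\boldsymbol i$, the extreme rays are $\pm\boldsymbol j-\boldsymbol i$ and $\pm\boldsymbol k-\boldsymbol i$. They yield $\pm\boldsymbol j$ and $\pm\boldsymbol k$, and the next step yields $-\boldsymbol i$.

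\section{Conclusion}
\label{sec:conclusion}
The number of sources that QNMF can identify from mixed pixels is not limited by the number of wavelengths or by the rank of the data. One fully polarized wavelength, with two mixtures for each pair of neighboring sources, determines the rank and the sources and allows both to be computed. Two questions remain. The constants in Proposition \ref{prop:stable} are not explicit, and the algorithm is proved correct only on exact data, so a quantitative theory for noisy data is still needed. Also, the threshold $1/2$ is sharp when nothing is assumed beyond (C1), and we do not know how far additional polarized wavelengths lower it when $P>4M$.

\appendices

\section{Inscribed polytopes}

\subsection{Proof of Lemma \ref{lem:weights}}
\label{app:weights}
Fix $v\in V$. An affine function vanishing at $v$ has a unique expression
\[
f(u)=g\cdot u-t\,(1-v\cdot u),\qquad g\in v^\perp,\ t\in\R .
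\]
Then $\nabla f=g+tv$ and $f(0)=-t$, so $|\nabla f|^2-f(0)^2=|g|^2$. For $w\in V\setminus\{v\}$, let
\[
\sigma(w)=\frac{w-(v\cdot w)v}{1-v\cdot w}\in v^\perp
\]
be the stereographic projection of $w$ from $v$. Then $f(w)$ has the sign of $g\cdot\sigma(w)-t$. It follows that $f\mapsto g$ is an isometry from $E_{vw}$ onto $v^\perp$. It maps $C_{vw}$ onto the set of $g$ for which $w$ attains the maximum
\begin{equation}\label{eq:t}
t(g)=\max_{w'\in V\setminus\{v\}}g\cdot\sigma(w').
\end{equation}
The points $\sigma(w')$ are distinct. For a standard Gaussian $g$, the maximizer is thus almost surely unique, and $\theta_V(v,w)$ is the probability that it equals $w$. These probabilities add up to $1$.

The probability of $w$ is positive exactly when $w$ is the unique maximizer for some $g$. This means that some affine function vanishes at $v$ and $w$ and is negative on the rest of $V$, that is, $[v,w]$ is an edge. \hfill$\square$

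\subsection{Proof of Lemma \ref{lem:core}}
\label{app:core}
\textbf{Part (i) when $U\subset\Sph$.} Put $V=Z\cup U$, $A=Z\setminus U$ and $B=U\setminus Z$. Let $\tau$ be the sum of $\theta_Z$ over the edges of $\conv Z$ that $\conv U$ does not touch.

Suppose that $a\in A$, $z\in Z$ and $\theta_V(a,z)>0$. Then $[a,z]$ is an edge of $\conv V$, hence of $\conv Z$. By \eqref{eq:face}, $[a,z]\cap\conv U\subset\{z\}$, so this edge is not touched. Using Lemma \ref{lem:weights}, symmetry and $\theta_V\leq\theta_Z$, we obtain
\begin{equation}\label{eq:count}
\begin{split}
|A|&=\sum_{a\in A}\sum_{b\in B}\theta_V(a,b)+\sum_{a\in A}\sum_{z\in Z}\theta_V(a,z)\\
&\leq|B|+2\tau .
\end{split}
\end{equation}
Thus $|U|\geq|Z|-2\tau$. This is (i), because the total weight of the edges is $|Z|/2$.

\textbf{Part (ii) when $U\subset\Sph$.} Now $\tau=0$ and $|B|\leq|A|$, so \eqref{eq:count} is an equality. The second double sum vanishes, so in the graph of $\conv V$ all neighbors of $A$ lie in $B$. The first double sum equals $|B|$, so all neighbors of $B$ lie in $A$.

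Suppose that $A\neq\emptyset$. Connectedness gives $V=A\cup B$, and the graph is bipartite with classes $Z$ and $U$. Take a facet $F$ of $\conv V$ with at most five edges. It has an even number of edges, so it is a quadrilateral $z,u,z',u'$ with $z,z'\in Z$ and $u,u'\in U$ in alternation. By \eqref{eq:face}, the diagonal $[z,z']$ is an edge of $\conv Z$, and $F\cap\conv U=[u,u']$. The two diagonals share only one point, which contradicts the hypothesis. Hence $A=\emptyset$ and $U=Z$.

\textbf{General case.} Choose $o\notin U$ in the relative interior of $\conv U$. It lies in the open ball. Move each $u\in U$ along the ray from $o$ through $u$ until it reaches $\Sph$, and call the resulting set $U^*$. Some positive combination of the vectors $u-o$ vanishes, and the same is then true after each is rescaled. So $o\in\conv U^*$, and therefore $\conv U\subset\conv U^*$. Since $|U^*|\leq|U|$, part (i) follows.

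In part (ii), $\conv U\cap\conv Z$ contains a segment of every edge of $\conv Z$, so it is three-dimensional. Choose $o$ in its interior. The spherical case gives $U^*=Z$. Each point of $U$ is then either in $Z$ or interior to $\conv Z$. By \eqref{eq:face}, each edge of $\conv Z$ contains two points of $U$, and these must be its endpoints. Hence $Z\subset U$, and $U=Z$. \hfill$\square$

\section{Sharpness and stability}

\subsection{Proof of Proposition \ref{prop:sharp}}
\label{app:sharp}
It suffices to treat $M=1$, since the row can be repeated. In each case we find a set $U\subset\Sph$ of $P$ points, different from the set $Z$ of axes, whose hull contains the states of all pixels. The quaternions $1+u$, $u\in U$, are then the sources of a second QNMF.

\textbf{Part (a).} Put $k=P-1$, $c=\cos(\pi/k)$, $\eta=(1-c)/(1+c)$, $r=\sqrt{1-\eta^2}$ and $e=(0,0,1)$. For $j$ modulo $k$, define
\begin{align*}
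a_j&=\left(r\cos\tfrac{2j\pi}{k},\ r\sin\tfrac{2j\pi}{k},\ -\eta\right),\\
b_j&=\left(r\cos\tfrac{(2j+1)\pi}{k},\ r\sin\tfrac{(2j+1)\pi}{k},\ \eta\right).
\end{align*}
Let $Z=\{e,a_1,\dots,a_k\}$ and $U=\{-e,b_1,\dots,b_k\}$. Since $1-c-c\eta=\eta$,
\begin{equation}\label{eq:cross}
\begin{split}
(1-c)e+c\,a_j&=\tfrac12(b_{j-1}+b_j),\\
\tfrac12(a_j+a_{j+1})&=(1-c)(-e)+c\,b_j .
\end{split}
\end{equation}
Give intensity $1-c$ to the source with axis $e$, and intensity $c$ to the others. By \eqref{eq:cross}, the pixels of the pairs $\{e,a_j\}$ and $\{a_j,a_{j+1}\}$ have states in $\conv U$.

The latter states form a regular polygon of inradius $rc^2$ at height $-\eta$. The state of any remaining pair is a midpoint at the same height, at distance at most $r(2c^2-1)<rc^2$ from the center of that polygon. The plane at height $-\eta$ cuts the interior of $\conv U$, so these remaining midpoints are interior to $\conv U$. This proves (a).

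\textbf{Part (b).} We perturb the same configuration. The facets of $\conv(Z\cup U)$ are the $2k$ quadrilaterals
\[
(e,b_{j-1},a_j,b_j)\quad\text{and}\quad(-e,a_j,b_j,a_{j+1}).
\]
Indeed, the linear form with coefficients $((1+\eta)/r,0,1)$ equals $1$ at $e,b_{-1},a_0,b_0$ and is smaller at the other points. Symmetry gives the other quadrilaterals. Each of their edges belongs to two of them, so the list is complete. Every $a_j$ and $b_j$ lies on exactly three facets, and adjacent facets always share such a vertex.

Let $F$ be a facet, with plane $n_F\cdot x=1$ and diagonals $[z,z']$ and $[u,u']$. When these four points move slightly, the equation
\[
(1-s)z+sz'=\lambda_F\big((1-s')u+s'u'\big)
\]
determines $s,s'\in(0,1)$ and $\lambda_F$ smoothly, starting from $\lambda_F=1$. This follows from the implicit function theorem, since $z'-z$, $u'-u$ and the crossing point are linearly independent. Differentiating at the initial configuration and pairing with $n_F$ gives
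\begin{equation}\label{eq:lambda}
\dot\lambda_F=n_F\cdot\big((1-s)\dot z+s\dot z'-(1-s')\dot u-s'\dot u'\big).
\end{equation}
The origin is interior to $\conv U$. So if $0<\lambda_F<1$, the chord $[z,z']$ meets the interior of $\conv U$.

Let $v$ be a vertex lying on exactly three facets $F_1,F_2,F_3$. The form $x\mapsto v\cdot x$ is maximized on the polytope only at $v$, so $v=\sum_i\kappa_in_{F_i}$ with all $\kappa_i>0$. The $n_{F_i}$ form a basis. Velocities $\dot v$ tangent to $\Sph$ therefore realize all triples $(n_{F_i}\cdot\dot v)_i$ with $\sum_i\kappa_i\,n_{F_i}\cdot\dot v=0$. By \eqref{eq:lambda}, we can change $\dot\lambda_{F_1}$ by any amount while changing nothing else but $\dot\lambda_{F_2}$.

Choose a rooted spanning tree of the adjacency graph of the facets. Process the facets other than the root, each before its parent. At each one, add a velocity that makes $\dot\lambda_F=-1$ and affects no other facet except the parent. Then move the points on $\Sph$ with the resulting velocities for a short time. We get $0<\lambda_F<1$ for every facet except the root. Condition (C1) still holds, $Z$ and $U$ remain disjoint, and the remaining midpoints from (a) stay interior to $\conv U$.

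Label the two points of $Z$ on the root facet $1$ and $2$. Every other chord of $Z$ now meets the interior of $\conv U$, and every set $S$ in the statement contains the endpoints of such a chord. By continuity, a nonempty relatively open set of activations with support $S$ gives states in $\conv U$.

\textbf{Part (c).} Let $Z$ be a regular $P$-gon on the equator, and let $U$ be its rotation by $\pi/P$. The midpoint of each edge of $\conv Z$ lies in the relative interior of $\conv U$. Place two distinct pixels on each edge, close to its midpoint. \hfill$\square$

\subsection{Proof of Proposition \ref{prop:stable}}
\label{app:stable}
We begin with a first-order counterpart of Lemma \ref{lem:core}(ii). Write $C_{pq}$ for the cone $C_{z_pz_q}$ defined by $V=\{z_1,\dots,z_P\}$. For an edge, it is two-dimensional and is generated by the affine functions defining the two adjacent facets.

\begin{lemma}\label{lem:rigid}
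Suppose that all facets of $Q$ are triangles. Let $v_1,\dots,v_P\in\R^3$ satisfy $v_p\cdot z_p\leq0$, and put $\ell_p(f)=\nabla f\cdot v_p$. Assume that, for every ordered edge $(p,q)$ and every $f\in C_{pq}$,
\begin{equation}\label{eq:sign}
\ell_p(f)<0\ \Longrightarrow\ \ell_q(f)>0 .
\end{equation}
Then $v_p=0$ for all $p$.
\end{lemma}
\begin{proof}
Let $\alpha_p^\pm$ be the sum, over the neighbors $q$ of $p$, of the Gaussian measures of $C_{pq}\cap\{\pm\ell_p>0\}$. By Appendix \ref{app:weights}, these cones are jointly parametrized, up to null sets, by a standard Gaussian $g\in z_p^\perp$. In this parametrization,
\[
\ell_p=g\cdot v_p+t(g)\,z_p\cdot v_p .
\]
By \eqref{eq:t}, $t(g)+t(-g)\geq0$. The values of $\ell_p$ at $g$ and $-g$ thus have a non-positive sum, which gives $\alpha_p^+\leq\alpha_p^-$.

By \eqref{eq:sign}, the sets $\{\ell_p<0\}$ and $\{\ell_p>0,\ \ell_q>0\}$ are disjoint subsets of $\{\ell_q>0\}$ within $C_{pq}$. Sum their measures over all ordered edges and use $\sum_p\alpha_p^+\leq\sum_p\alpha_p^-$. It follows that every set of the second kind has measure zero. Since $C_{pq}$ is the closure of its interior, $\ell_p$ and $\ell_q$ are never both positive on $C_{pq}$.

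Let $f$ define a facet with vertices $z_p,z_q,z_r$, with $f\leq0$ on $Q$. It belongs to $C_{pq}$, $C_{pr}$ and $C_{qr}$. If $\ell_p(f)<0$, then \eqref{eq:sign} makes both $\ell_q(f)$ and $\ell_r(f)$ positive, which was just excluded. So $\ell_p\geq0$ on the generators of every $C_{pq}$. This gives $\alpha_p^-=0$, and then $\alpha_p^+=0$. Hence $\ell_p$ vanishes on all these cones. The normals of the facets at $z_p$ span $\R^3$, so $v_p=0$.
\end{proof}

Suppose that Proposition \ref{prop:stable} fails. Then there is a sequence of pairs $(\tilde\W,\tilde\bH)$ with $\eps\to0$ for which no reordering and rescaling gives $\tilde\W-\W=O(\eps)$, even along a subsequence. By Theorem \ref{thm:main} we may assume $\eps>0$. We pass to subsequences freely.

\textbf{The axes.} Put $u_p=\rho(\tilde w_{m_0p})$, with $u_p=0$ if this entry vanishes. The state of each edge pixel is within $O(\eps)$ of $\conv\{u_1,\dots,u_P\}$. We may assume that the $u_p$ converge. Lemma \ref{lem:core}(ii), applied to their limits, shows that $u_p\to z_p$ after reordering.

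Let $\delta=\max_p|u_p-z_p|$. We claim that $\delta=O(\eps)$. Otherwise we may assume that $\eps/\delta\to0$ and $(u_p-z_p)/\delta\to v_p$, with the $v_p$ not all zero. Since $|u_p|\leq1$, we have $v_p\cdot z_p\leq0$.

Fix an edge $[z_p,z_q]$. The midpoint of the states of its two edge pixels is $\xi=(1-s)z_p+sz_q$ with $0<s<1$. Write $\xi=\sum_j\beta_ju_j+O(\eps)$ with convex weights $\beta_j$. The point $\xi$ has only one expression as a convex combination of the $z_j$. Hence $\beta_p\to1-s$, $\beta_q\to s$, and the other weights tend to $0$. For $f\in C_{pq}$ we have $f(z_j)\leq0$ for all $j$, so
\[
0=f(\xi)\leq\sum_j\beta_j\,\nabla f\cdot(u_j-z_j)+O(\eps).
\]
Dividing by $\delta$ and taking the limit gives $(1-s)\ell_p(f)+s\,\ell_q(f)\geq0$. This implies \eqref{eq:sign}, so all $v_p$ vanish by Lemma \ref{lem:rigid}. The contradiction proves the claim.

\textbf{The activations.} Rescale the sources so that $\real\tilde w_{m_0p}=\real w_{m_0p}$. Then $\tilde w_{m_0p}-w_{m_0p}=O(\eps)$, and $\tilde\bH$ is bounded because these intensities are positive. For an edge column $\h_n$ attached to $[z_p,z_q]$, it follows that
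\[
\sum_jw_{m_0j}(\tilde h_{jn}-h_{jn})=O(\eps).
\]
Choose $f\in C_{pq}$ that is negative at all other axes, and apply the real linear form $x\mapsto\nabla f\cdot\imag x+f(0)\real x$. Since $\tilde\bH\geq0$, this yields $\tilde h_{jn}=O(\eps)$ for $j\notin\{p,q\}$. The linear independence of $w_{m_0p}$ and $w_{m_0q}$ then gives $\tilde\h_n-\h_n=O(\eps)$.

\textbf{The other wavelengths.} For each $p$, some edge column has $h_{pn}>0$. As $\tilde h_{pn}\real\tilde w_{mp}\leq\real x_{mn}+\eps$, the real part of $\tilde\W$ is bounded, and so is $\tilde\W$ by the Stokes constraint. Therefore $(\tilde\W-\W)\h_n=O(\eps)$ for all edge columns. They span $\R^P$, so $\tilde\W-\W=O(\eps)$, a contradiction. \hfill$\square$

\end{document}
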